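\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prob}{Problem}
\newtheorem{assume}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\colspan}{\operatorname{colspan}}
\newcommand{\CIR}{C_{\mathrm{IR}}}
\newcommand{\CAVE}{C_{\mathrm{AVE}}}
\newcommand{\hk}{\hat{\kappa}}

\title{Inverse regression of any fixed order is not exhaustive\\ for polynomials of Gaussian inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
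\maketitle

\begin{abstract}
We ask whether the moments of the inputs, conditioned on the output, reveal every direction on which a polynomial of standard Gaussian inputs depends. Sliced average variance estimation (SAVE), which uses two such moments, succeeds for polynomials of degree at most two. We show that it fails for an explicit cubic in five variables. We then show that no fixed number of moments is enough. For every order $k$ and every $\varepsilon>0$, there are polynomials in arbitrarily many variables, varying along every direction, for which the inverse moments of order at most $k$ detect only a bounded number of directions. Those directions explain at most a fraction $\varepsilon$ of the variance. The degree of these polynomials depends on $k$, $\varepsilon$, and the dimension. The failure occurs in the population moments, so neither more samples nor more slices can remove it.
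\end{abstract}

\section{Introduction}
\label{sec:intro}

Inverse regression offers a gradient-free way to find the directions along which a computer model varies. Glaws, Constantine, and Cook~\cite{GCC18} analyze sliced inverse regression (SIR)~\cite{Li91} and sliced average variance estimation (SAVE)~\cite{CW91} as Monte Carlo methods for this task. They bound the distance from the computed subspaces to their population limits. Those limits, however, are only known to be \emph{contained} in the subspace one wants. A method is called \emph{exhaustive} when equality holds. The combined version of their work~\cite{GCC20} gives functions for which equality fails and remarks that such functions may be pathological.

Polynomials of Gaussian variables are the natural class on which to test that possibility. They are the standard surrogates of uncertainty quantification, and they supply two of the three test problems in~\cite{GCC18}. On the first of these SIR fails by symmetry, and SAVE repairs the failure by using a second moment. Does the second moment always suffice for a polynomial? If not, does some higher moment?

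Existing results do not decide either question. In sufficient dimension reduction, exhaustiveness of second-order methods is derived from the assumption that the conditional mean or variance varies along every relevant direction~\cite{LW07,SCW07}. Damian, Pillaud-Vivien, Lee, and Bruna~\cite{DPLB24} construct smooth univariate functions that escape any prescribed number of moments, but those functions cannot be polynomials. Indeed, a tail argument of Chen and Meka~\cite{CM20} shows that second moments detect at least one direction of every nonconstant polynomial. Chen and Meka find the other directions by conditioning on the output \emph{and} on the directions already found. In the language of~\cite{DLB25}, polynomials have generative leap at most two. To our knowledge, it has remained open whether this additional conditioning is ever necessary.

We show that it is, and that raising the order of the moments cannot replace it. With standard Gaussian inputs, SAVE misses the variable $x_4$ of
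\[
f(x)\;=\;x_5\,(x_1^2+x_2^2+x_3^2-x_4^2),
\]
and three is the lowest degree at which SAVE can miss a direction (Proposition~\ref{prop:positive} and Theorem~\ref{thm:save}). Our main result, Theorem~\ref{thm:main}, treats all orders. Given $k$ and $\varepsilon>0$, it provides polynomials of arbitrarily large dimension with no ridge structure at all, whose inverse moments up to order $k$ look exactly like those of a ridge function of bounded dimension. The best ridge approximation on the detected directions has relative mean-squared error at least $1-\varepsilon$. The degree in such a result must grow with $k$, and $\varepsilon$ cannot be zero (Proposition~\ref{prop:positive}).

The difficulty is that a missed direction imposes an identity at every output value, while a polynomial has finitely many coefficients. We work with homogeneous polynomials for which a Mellin transform turns these identities into identities between rational functions. Products of such polynomials add the relevant cumulants, and auxiliary random angles multiply a cumulant by a prescribed positive function. These two operations let us cancel the cumulants exactly, one order at a time. Three auxiliary steps adapt known ideas: positive Bernstein coefficients, used as in coin simulation~\cite{MP05}; sums of even powers~\cite{Rez95}; and exact designs built from zeros of zonal functions~\cite{BNOZ22}.

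Section~\ref{sec:SDR} defines the subspace detected by moments of order $k$. Section~\ref{sec:ridge} contains the results and their proofs. Section~\ref{sec:examples} works out two explicit examples.

\section{Inverse regression and sufficient dimension reduction}
\label{sec:SDR}

Let $y=f(x)$ with $x\in\R^m$ and $y\in\R$. The following holds throughout.
\begin{assume}[Gaussian inputs, polynomial model]
The vector $x$ is standard Gaussian, and $f$ is a nonconstant real polynomial.
\end{assume}
The \emph{central subspace} $\sS_f$ is the orthogonal complement of the space of \emph{null directions}, $\{v: v^T\nabla f\equiv0\}$. It is the smallest column space of a matrix $A$ such that $f$ is a function of $A^Tx$. Thus $f$ is a ridge function exactly when $\sS_f\neq\R^m$.

\subsection{Inverse moments of order $k$}

Define the Hermite polynomials by $\sum_j\He_j(s)t^j/j!=e^{ts-t^2/2}$, and write $\He_\alpha(x)=\prod_i\He_{\alpha_i}(x_i)$. For $v\in\R^m$ and a polynomial $P$, let $\delta_vP=(v^Tx)P-v^T\nabla P$.

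\begin{definition}
A vector $v$ is \emph{$k$-invisible} if $\E[\delta_vP\,|\,y]=0$ almost surely for every polynomial $P$ of degree less than $k$. The \emph{inverse moment subspace} $\sS_k(f)$ is the orthogonal complement of the space of $k$-invisible vectors.
\end{definition}

Since $\delta_{e_i}\He_\alpha=\He_{\alpha+e_i}$, the space $\sS_k(f)$ is the smallest subspace that carries the conditional Hermite moment tensors of orders $1,\dots,k$. If the coordinates are split as $x=(\sigma,x')$, then all $\sigma$-directions are $k$-invisible if and only if
\begin{equation}
\label{eq:invisible}
\E[\He_\alpha(\sigma)\,Q(x')\,|\,y]=0
\qquad\text{whenever }\alpha\neq0\text{ and }|\alpha|+\deg Q\le k .
\end{equation}
In that case the conditional moments up to order $k$ are those one would see if $\sigma$ were independent of $(x',y)$. Null directions have this independence, so
\begin{equation}
\label{eq:chain}
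\sS_1(f)\subseteq\sS_2(f)\subseteq\cdots\subseteq\sS_f .
\end{equation}

\subsection{SIR and SAVE}

Let $\mu(y)$ and $\Sigma(y)$ be the conditional mean and covariance of $x$. The population matrices of SIR and SAVE are
\[
\CIR=\E\big[\mu(y)\mu(y)^T\big],
\qquad
\CAVE=\E\big[(I-\Sigma(y))^2\big].
\]
Clearly $\colspan(\CIR)=\sS_1(f)$. We also have $\colspan(\CAVE)=\sS_2(f)$. Indeed, $v$ is $2$-invisible when $v^T\mu(y)=0$ and $\Sigma(y)v=v$ almost surely. The second condition says that $\CAVE v=0$, and it implies the first because $\CIR=I-\E[\Sigma(y)]$.

Slicing replaces $y$ by a function of $y$, which preserves invisibility. The sliced matrices therefore have column spaces inside $\sS_1(f)$ and $\sS_2(f)$. The subspaces of principal Hessian directions~\cite{Li92} and directional regression~\cite{LW07} also lie in $\sS_2(f)$, and that of the third-moment method~\cite{YC03} lies in $\sS_3(f)$.

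\section{Ridge recovery for polynomials}
\label{sec:ridge}

We can now state the question precisely.
\begin{prob}[Exhaustiveness]
\label{prob:main}
Is there an order $k$ such that $\sS_k(f)=\sS_f$ for every polynomial $f$? In particular, does $k=2$ work?
\end{prob}
We first record what is always true. Part (a) below is the classical observation behind~\cite{Li92}, and part (c) is a version of the tail argument in~\cite{CM20}.

\begin{proposition}
\label{prop:positive}
Let $f$ have degree $d$, and let the columns of $A$ be a basis of $\sS_2(f)$.
\begin{enumerate}
\item[(a)] If $d\le2$, then $\sS_2(f)=\sS_f$.
\item[(b)] $\sS_{2d}(f)=\sS_f$.
\item[(c)] The polynomial $\E[f\,|\,A^Tx]$ has degree $d$. In particular, it is not constant.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $f=x^THx+b^Tx+c$ with $H$ symmetric. Then $\E[xf]=b$ and $\E[(xx^T-I)f]=2H$. A $2$-invisible $v$ therefore satisfies $b^Tv=0$ and $Hv=0$, so it is a null direction.

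(b) Let $v$ be a unit vector along which $f$ has degree $j\geq 1$. Then $\E[f^2\,|\,v^Tx]$ is a polynomial of degree $2j\le 2d$ with positive leading coefficient. Hence $\E[\He_{2j}(v^Tx)f^2]>0$, and $v$ is not $2d$-invisible.

(c) By (a) we may take $d\geq3$. It suffices to show that the degree-$d$ part of $f$ does not vanish identically on $\sS_2(f)$. Suppose that it does, and let $s$ be the projection of $x$ onto $\sS_2(f)^\perp$. For any fixed $C$ we have $f(x)=O((1+|x|)^{d-1})$ on $\{|s|\le C\}$. So for large $t$,
\[
\Prob[\,|f|>t,\ |s|\le C\,]\le e^{-c_1t^{2/(d-1)}},
\qquad
\Prob[\,|f|>t\,]\ge e^{-c_2t^{2/d}},
\]
with $c_1,c_2>0$. The second bound holds because $|f|$ grows like $|x|^d$ in an open cone. It follows that the mean of $|s|^2$ given $|f|>t$ tends to infinity with $t$. But invisibility makes this mean equal to $\dim\sS_2(f)^\perp$.
\end{proof}

\subsection{SAVE for ridge recovery}

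Part (a) does not extend to degree three.

\begin{theorem}
\label{thm:save}
Let $n\ge1$ and $x=(u,s,w)\in\R^{n+2}\times\R^n\times\R$, and define
\[
f(x)=w\,(|u|^2-|s|^2).
\]
Then $\sS_f=\R^{2n+3}$, while $\colspan(\CAVE)$ is the span of the $u$- and $w$-directions.
\end{theorem}

\begin{proof}
The partial derivatives of $f$ are linearly independent, so $\sS_f=\R^{2n+3}$. Put $q=|u|^2-|s|^2$. Gaussian integration gives, for real $\theta$,
\[
\E\big[(s_j^2-1)e^{i\theta q/2}\big]
=\frac{-i\theta}{1+i\theta}\,(1+i\theta)^{-n/2}(1-i\theta)^{-n/2-1}
=\frac{-i\theta}{(1+\theta^2)^{n/2+1}} .
\]
The real part vanishes. By uniqueness of cosine transforms,
\begin{equation}
\label{eq:mink}
\E\big[\,s_j^2-1\ \big|\ |q|\,\big]=0 .
\end{equation}
Since $w$ is symmetric, the law of $y$ given $(u,s)$ depends only on $|q|$. Hence $\E[s_j^2-1\,|\,y]=0$. Since $f$ is even in $s_j$, the conditional means of $s_j$ and of its products with the other coordinates vanish too. Thus each $s$-direction is $2$-invisible.

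It remains to show that no other direction is. By symmetry, $\E[(xx^T-I)f^2]$ is diagonal, with equal entries for the $u$-coordinates. The $w$-entry is $2\E[q^2]>0$. The $u$- and $s$-entries sum to $4\E[q^2]$, because $q^2$ is homogeneous of degree four, and the $s$-entries are zero. So the $u$-entries are positive, and every $2$-invisible vector is an $s$-direction.
\end{proof}

The mechanism is simple. Weighting $|s|^2$ by its own value adds two degrees of freedom, after which it has the law of $|u|^2$. The response of the law of $q$ to a change in the variance of $s$ is therefore odd, and an output that forgets the sign of $q$ cannot detect it. A fourth moment does detect $s$, so higher orders need a different construction.

\subsection{Cancelling moments of higher order}
\label{sec:blocks}

Fix an even integer $K\ge2$. In this subsection we allow auxiliary \emph{angles}, which are independent and uniform on the circle. They will be replaced by Gaussian inputs in Section~\ref{sec:main}. All trigonometric polynomials are real and may involve several angles.

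A \emph{block} consists of a standard Gaussian vector $X\in\R^D$, an independent finite family $\omega$ of angles, and two functions:
\begin{itemize}
\item a weight $g=|G(X,\omega)|^{\beta}$, where $\beta>0$ is rational and $G\not\equiv0$ is a homogeneous polynomial in $X$ whose coefficients are trigonometric polynomials in $\omega$;
\item a direction $c(\omega)\in\R^D$ whose entries are trigonometric polynomials.
\end{itemize}
Note that $g>0$ almost surely. For $z\ge0$, let $\E_z[\,\cdot\,]=\E[\,\cdot\;g^z]/\E[g^z]$. Define the moments $M_j(z)$ and cumulants $\kappa_j(z)$ of the block by the identity of formal power series
\begin{equation}
\label{eq:gen}
\E_z\exp\Big(t\,c^TX-\frac{t^2|c|^2}{2}\Big)
=\sum_{j\ge0}M_j(z)\frac{t^j}{j!}
=\exp\Big(\sum_{j\ge1}\kappa_j(z)\frac{t^j}{j!}\Big).
\end{equation}
If $|c|\equiv1$, then $M_j(z)=\E_z[\He_j(c^TX)]$. Each $M_j$ is continuous on $[0,\infty)$, and $M_j(0)=0$ for $j\ge1$.

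Call a block \emph{admissible} if $M_j\equiv0$ for odd $j$ and if, for even $j\le K$, the function $M_j$ is rational and is $O(z^{-j/2})$ as $z\to\infty$. The cumulants then have the same properties. The normalized cumulants
\[
\hk_j(z)=\frac{(1+z)^{1+j/2}}{z}\,\kappa_j(z),\qquad j=2,4,\dots,K,
\]
are therefore rational functions with no pole on the compact interval $[0,\infty]$. Their endpoint values are
\begin{equation}
\label{eq:ends}
\hk_j(0)=M_j'(0),\qquad \hk_j(\infty)=\lim_{z\to\infty}z^{j/2}\kappa_j(z).
\end{equation}
A block has \emph{order $j$} if $\kappa_i\equiv0$ for all $i<j$. Equivalently, $M_i\equiv0$ for $1\le i<j$, and in that case $\kappa_j=M_j$. Every admissible block has order $2$. Our goal is a block of order $K$ with $\kappa_K\not\equiv0$.

We use four operations, all of which preserve admissibility.
\begin{enumerate}
\item \emph{Sum.} Take two independent blocks, multiply their weights, and concatenate their directions. The cumulants add.
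\item \emph{Scaling.} Replace $c$ by $\lambda c$. Then $\kappa_j$ becomes $\lambda^j\kappa_j$.
\item \emph{Power.} Replace $g$ by $g^\lambda$ with $\lambda>0$ rational. Then $\kappa_j(z)$ becomes $\kappa_j(\lambda z)$.
\item \emph{Modulation.} Choose new angles $\varphi_1,\dots,\varphi_L$, an integer exponent $n\ge0$, and a trigonometric polynomial $a(\varphi)$. Replace $g$ by $g\prod_l|\cos\varphi_l|^n$ and $c$ by $ac$. Then $M_j$ becomes $\E_z[a^j]\,M_j$.
\end{enumerate}
In a modulation, the $\varphi_l$ are independent under $\E_z$, with density proportional to $|\cos\varphi|^{nz}$. Monomials that are odd in $\sin\varphi_l$ or in $\cos\varphi_l$ have mean zero, and
\begin{equation}
\label{eq:sin}
\E_z[\sin^{2i}\varphi_l]=\frac{(2i-1)!!}{(nz+2)(nz+4)\cdots(nz+2i)} .
\end{equation}
Hence $\E_z[a^j]$ is rational and bounded. We write
\[
\zeta_n(z)=\E_z[\cos^2\varphi_l]=\frac{nz+1}{nz+2}.
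\]
For $n\ge1$, this is a M\"obius map from $[-1/n,\infty]$ onto $[0,1]$.

\begin{lemma}
\label{lem:powers}
For each even $i\ge2$, a strictly positive trigonometric polynomial $W$ is a finite sum of $i$th powers of trigonometric polynomials.
\end{lemma}

\begin{proof}
Let $N$ be a multiple of $i$, and let $F_N$ be $\prod_l(1+\cos\varphi_l)^N$ normalized to have mean one. Each Fourier coefficient of $F_N$ tends to $1$ as $N\to\infty$. For large $N$ we can therefore write $W=F_N*W_N$, where $W_N$ has the same frequencies as $W$ and $W_N\to W$ uniformly. Choose $N$ so that $W_N>0$. The integrand $F_N(\varphi-\psi)W_N(\psi)$ of the convolution has bounded degree in $\psi$, so its mean equals its average over a fixed fine grid. Each term of that average is the $i$th power of a trigonometric polynomial in $\varphi$.
\end{proof}

The next lemma multiplies the leading cumulant by a prescribed positive function, at a negligible cost in the higher cumulants.

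\begin{lemma}
\label{lem:mult}
Let $B$ be an admissible block of even order $i\le K$. Let $n\ge1$ and $\delta>0$, and let $p$ be a polynomial that is positive on $[0,1]$. There is an admissible block of order $i$ with
\[
\kappa_i(z)=p(\zeta_n(z))\,\kappa_i^B(z)
\qquad\text{and}\qquad
\sup_{[0,\infty]}|\hk_j|<\delta\quad\text{for even $j$ with } i<j\le K .
\]
\end{lemma}

\begin{proof}
By the theorem of Bernstein and P\'olya~\cite[\S2.24]{HLP}, for large $L$ there are numbers $b_0,\dots,b_L>0$ with $p(\zeta)=\sum_l b_l\binom{L}{l}\zeta^l(1-\zeta)^{L-l}$. Define
\[
W(\varphi)=\sum_{T\subseteq\{1,\dots,L\}}b_{|T|}\prod_{l\in T}\cos^2\varphi_l\prod_{l\notin T}\sin^2\varphi_l .
\]
Then $W\ge\min_l b_l>0$, and $\E_z[W]=p(\zeta_n(z))$ when the exponent is $n$. By Lemma~\ref{lem:powers}, $W=a_1^i+\dots+a_J^i$. Modulate $J$ independent copies of $B$ by $a_1,\dots,a_J$ with exponent $n$. Each modulated copy has order $i$, so their sum has order $i$ and has the required $\kappa_i$.

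Finally, take the sum of $N$ copies of this block, each scaled by $N^{-1/i}$. This leaves $\kappa_i$ unchanged and multiplies $\kappa_j$ by $N^{1-j/i}$. Take $N$ large.
\end{proof}

Cancellation also requires cumulants of both signs. We need them at every point of $[0,\infty]$, including the endpoints.

\begin{lemma}
\label{lem:signs}
For each even $j$ with $2\le j\le K$ and each $z_0\in[0,\infty]$, there are admissible blocks with $\hk_j(z_0)>0$ and with $\hk_j(z_0)<0$.
\end{lemma}

\begin{proof}
\emph{Elementary blocks.} We start from blocks without angles, in which $c^TX$ is a single coordinate $s$. Their weights are
\[
g_*=|s|
\qquad\text{and}\qquad
g_\nu=\tfrac12\big|\,|u|^2-s^2\big|,\quad u\in\R^{2\nu+1},\quad \nu\geq1 .
\]
Their odd moments vanish. For $g_*$, integration by parts gives
\begin{equation}
\label{eq:star}
M_{2l}(z)=z(z-2)\cdots(z-2l+2).
\end{equation}
For $g_\nu$, let $\xi_a$ and $\xi_b'$ denote independent gamma variables with shapes $a$ and $b$ and unit scale. Then
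\begin{equation}
\label{eq:gamma}
\E[s^{2l}g_\nu^z]=(2l-1)!!\;\E\big|\xi_{\nu+1/2}-\xi'_{l+1/2}\big|^z .
\end{equation}
Let $a\geq b$ lie in $\{\frac12,\frac32,\dots\}$. The symmetrized law of $\xi_a-\xi'_b$ has characteristic function $(1+\theta^2)^{-a}\operatorname{Re}(1+i\theta)^{a-b}$. This is a linear combination of functions $(1+\theta^2)^{-a'}$ with $a'\in\{\frac12,\frac32,\dots\}$. Each of those is the characteristic function of $s\sqrt{2\xi_{a'}}$ (with independent factors), whose $z$th absolute moment is $2^{z/2}\,\E|s|^z\,\Gamma(a'+z/2)/\Gamma(a')$. The ratio of any two such moments is rational in $z$. Hence the $M_j$ of $g_\nu$ are rational. They are $O(z^{j/2})$, because homogeneity makes $\E_z|X|^{2l}$ a polynomial of degree $l$ in $z$.

Now modulate an elementary block with exponent $1$ by $a_L=L^{-1}\sum_{l\le L}\sin^2\varphi_l$. By~\eqref{eq:sin},
\begin{equation}
\label{eq:damp}
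z^j\,\E_z[a_L^j]\;\longrightarrow\;\E[S_L^j]\quad\text{as }z\to\infty,
\qquad\text{where } S_L\sim\chi^2_L/L .
\end{equation}
The result is therefore admissible. We call it a \emph{damped} block.

\emph{The case $z_0=0$.} Let $j=2l$. By~\eqref{eq:ends}, the value $\hk_j(0)$ of a damped block is a positive multiple of $\Lambda_l(g)=\E[\He_{2l}(s)\log g]$, where $g$ is the elementary weight. By~\eqref{eq:star}, $\Lambda_l(g_*)$ has sign $(-1)^{l-1}$. To obtain the opposite sign, use
\[
\E\big[\He_{2l}(s)\,e^{i\theta(|u|^2-s^2)/2}\big]
=(2l-1)!!\,(-i\theta)^l(1+i\theta)^{-l-1/2}(1-i\theta)^{-\nu-1/2}
\]
together with $\log|t|=\int_0^\infty(\cos\theta-\cos\theta t)\,d\theta/\theta$. The truncations of this integral are bounded by $2\big|\log|t|\big|$, which justifies taking expectations inside. Substituting $\theta=\cot\psi$ gives
\[
\frac{\Lambda_l(g_\nu)}{(2l-1)!!}
=(-1)^{l-1}\int_0^{\pi/2}\cos^{l-1}\psi\,\sin^\nu\psi\;\operatorname{Re}\big[i^\nu e^{i(l-\nu)\psi}\big]\,d\psi .
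\]
For $l=1$, take $\nu=2$. The right side is $-1/3$. For $l\ge2$, take $\nu=1$. Integration by parts and Cauchy's beta integral show that the right side is
\[
(-1)^l\,\frac{l-1}{l}\int_0^{\pi/2}\cos^l\psi\,\cos((l-1)\psi)\,d\psi
=(-1)^l\,\frac{l-1}{l}\cdot\frac{\pi\,l!}{2^{l+1}\,\Gamma(l+\frac12)\,\Gamma(\frac32)} .
\]
In both cases the sign is $(-1)^l$.

\emph{The case $0<z_0<\infty$.} The signs just found persist for small $z>0$. Apply the power operation with a small rational $\lambda$.

\emph{The case $z_0=\infty$ and $j\ge4$.} Modulate the damped $g_*$ block with exponent $0$ by a trigonometric polynomial $a$ in one new angle. By~\eqref{eq:star} and~\eqref{eq:damp}, $z^{i/2}M_i(z)\to\E[S_L^i]\,\E[a^i]$ for even $i$. Thus $\hk_j(\infty)$ is the ordinary $j$th cumulant of $\pm S_La$, where the sign is fair and the three factors are independent.

As $L\to\infty$, all moments of $S_L$ tend to one. Also, $a$ can approximate in $L^j$ the quantile function of any law with a finite $j$th moment. So it suffices to find symmetric laws whose $j$th cumulants have either sign. Let $b\ge0$ be a nonzero, even, smooth function with compact support. Add $\delta\,b^{(j)}$ to the standard Gaussian density, with $|\delta|$ small. The moments below order $j$ are unchanged, and the $j$th cumulant becomes $\delta\,j!\int b$.

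\emph{The case $z_0=\infty$ and $j=2$.} The damped $g_*$ block has $\hk_2(\infty)=\E[S_L^2]>0$. For the other sign, note that the density of $\xi_a-\xi_b'$ at $t>0$ is
\[
\frac{e^{-t}}{\Gamma(a)}\,\E\big[(t+\xi_b')^{a-1}e^{-\xi_b'}\big]\;\sim\;\frac{2^{-b}\,t^{a-1}e^{-t}}{\Gamma(a)}\qquad\text{as }t\to\infty .
\]
The negative tail has the same form with $a$ and $b$ exchanged. For $a>b$, it follows that $\E|\xi_a-\xi'_b|^z\sim2^{-b}\,\Gamma(z+a)/\Gamma(a)$. Take $\nu=K$ in~\eqref{eq:gamma}. Then $\E_z[s^{2l}]\to(2l-1)!!\,2^{-l}$ for $2l\le K$. So the block $g_K$ has bounded moments up to order $K$, and $M_2\to-1/2$. Modulate it with exponent $1$ by $\sin\varphi$. By~\eqref{eq:sin}, the result is admissible and has $\hk_2(\infty)=-1/2$.
\end{proof}

We can now carry out the cancellation.

\begin{lemma}
\label{lem:cancel}
For each even $j$ with $2\le j\le K$, there are admissible blocks $B_j^+$ and $B_j^-$ of order $j$ such that $\hk_j$ is positive on all of $[0,\infty]$ for $B_j^+$ and negative on all of $[0,\infty]$ for $B_j^-$.
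\end{lemma}

\begin{proof}
We use induction on $j$, assuming that $B_i^\pm$ exist for even $i<j$. The first step is the following claim.

\emph{An admissible block of even order $i<j$ can be turned into one of order $i+2$, with an arbitrarily small uniform change in $\hk_j$.}

Apply Lemma~\ref{lem:mult} to $B_i^+$ with a large constant $p$, and add the result to the given block. We obtain a block $B$ of order $i$ with $\hk_i^B>0$ on $[0,\infty]$. Write $\hk_i^-$ for the normalized cumulant of $B_i^-$. The rational function $-\hk_i^B/\hk_i^-$ is positive and finite on $[0,\infty]$, hence on $[-1/n,\infty]$ for some $n\geq1$. Therefore
\[
-\frac{\hk_i^B(z)}{\hk_i^-(z)}=\frac{p(\zeta_n(z))}{q(\zeta_n(z))}
\]
for polynomials $p$ and $q$ that are positive on $[0,1]$. After multiplying both by a constant, $q>1$ on $[0,1]$. Apply Lemma~\ref{lem:mult} to $B$ with $q-1$ and to $B_i^-$ with $p$, and add both results to $B$. The sum has
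\[
\hk_i=q(\zeta_n)\,\hk_i^B+p(\zeta_n)\,\hk_i^-\equiv0,
\]
so it has order $i+2$. Each of the three added blocks can be chosen with $\sup|\hk_j|$ as small as we like. This proves the claim.

Combine the claim, applied for $i=2,4,\dots,j-2$, with Lemma~\ref{lem:signs}. For every $z_0\in[0,\infty]$ we get an admissible block of order $j$ with $\hk_j(z_0)>0$. By compactness, finitely many of these blocks, with normalized cumulants $\hk_j^1,\dots,\hk_j^J$, satisfy
\[
\sum_{l=1}^J\max(\hk_j^l,0)\;\hk_j^l>0\qquad\text{on }[0,\infty].
\]
By the Weierstrass theorem, each $\max(\hk_j^l,0)$ can be approximated uniformly by $p_l(\zeta_1)$, where $p_l$ is a polynomial that is positive on $[0,1]$. For close enough approximations, $\sum_lp_l(\zeta_1)\hk_j^l>0$ on $[0,\infty]$. Lemma~\ref{lem:mult} and a sum now give $B_j^+$. The same argument with signs reversed gives $B_j^-$.
\end{proof}

\subsection{Higher-order inverse regression for ridge recovery}
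\label{sec:main}

Condition~\eqref{eq:invisible} also involves mixed moments. The last lemma lets us reduce these to radial ones. Its proof follows the idea of~\cite{BNOZ22}.

\begin{lemma}
\label{lem:design}
For $D\ge2$, there is an orthogonal $D\times D$ matrix $O(\eta)$, whose entries are trigonometric polynomials in finitely many angles $\eta$, with the following property. For every polynomial $Q$ of degree less than $K$, the average $\E_\eta[Q(O(\eta)u)]$ is a polynomial in $|u|^2$.
\end{lemma}

\begin{proof}
Let $\mathcal H_l$ be the space of homogeneous harmonic polynomials of degree $l$. Averaging over orthogonal matrices preserves each $\mathcal H_l$, and it suffices to annihilate $\mathcal H_l$ for $1\le l<K$. For $D=2$, use the rotation by one angle.

For $D\geq3$, let $O'$ be the matrix for dimension $D-1$, extended to fix $e_D$. Averaging over $O'$ sends $H\in\mathcal H_l$ to an element of $\mathcal H_l$ that is radial in the first $D-1$ variables. That element is $H(e_D)Z_l$, where $Z_l$ is the zonal harmonic with $Z_l(e_D)=1$. Since $Z_l$ has mean zero on the sphere, there is a rotation $T_l$ with $Z_l(T_le_D)=0$. If $O''$ is an independent copy of $O'$, then averaging over $O'T_lO''$ annihilates $\mathcal H_l$. Take the product of independent matrices of this form for $l=1,\dots,K-1$.
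\end{proof}

The following theorem answers Problem~\ref{prob:main}.

\begin{theorem}
\label{thm:main}
For every $k\ge1$ and $\varepsilon>0$, there is an integer $r=r(k,\varepsilon)$ with the following property. For arbitrarily large $m$, there is a polynomial $f$ of $m$ standard Gaussian inputs such that
\[
\sS_f=\R^m,
\qquad
\dim\sS_k(f)\le r,
\qquad
\Var\big[\E[f\,|\,A^Tx]\big]\le\varepsilon\Var[f],
\]
where the columns of $A$ are a basis of $\sS_k(f)$. The degree of $f$ may depend on $k$, $\varepsilon$, and $m$.
\end{theorem}

\begin{proof}
Fix an even $K>k$, and take the block $B_K^+$ from Lemma~\ref{lem:cancel}.

\emph{Step 1: a fixed direction.} Scale the block so that $|c(\omega)|<1$ for all $\omega$. By Lemma~\ref{lem:powers}, $1-|c|^2$ is a sum of squares of trigonometric polynomials. Append these polynomials to $c$, and append to $X$ as many new coordinates, on which $G$ does not depend. This leaves~\eqref{eq:gen} unchanged, and now $|c|\equiv1$ and $D\ge2$.

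Let $(s,u)\in\R\times\R^D$ be standard Gaussian and independent of $\omega$. Given $\omega$, the vector $X=cs+(I-cc^T)u$ is standard Gaussian, and $c^TX=s$. Define
\[
h(s,u,\omega)=G\big(cs+(I-cc^T)u,\ \omega\big)^2 .
\]
This is a homogeneous polynomial in $(s,u)$, say of degree $d$, and it is a positive power of the weight $g$. Hence
\begin{equation}
\label{eq:pure}
\E[\He_j(s)\,h^z]=0\quad(1\le j<K,\ z\ge0),
\qquad
\E[\He_K(s)\,h]>0 .
\end{equation}

\emph{Step 2: radial mixed moments.} Let $E_{j,i}(z)=\E[\He_j(s)|u|^{2i}h^z]$. For any polynomial $P(s,u)$, integration in polar coordinates gives
\[
\E\big[(s^2+|u|^2)Ph^z\big]=\E\Big[\big((D+1+dz)P+s\,\partial_sP+u^T\nabla_uP\big)h^z\Big].
\]
Take $P=\He_j(s)|u|^{2i}$ and use $s^2\He_j-s\He_j'=\He_{j+2}+(j+1)\He_j$. We get
\[
E_{j,i+1}=(D+dz+2i-j)\,E_{j,i}-E_{j+2,i}.
\]
By~\eqref{eq:pure} and induction on $i$, $E_{j,i}\equiv0$ whenever $j\ge1$ and $j+2i<K$. The function $E_{j,i}$ is holomorphic for $\operatorname{Re}z>0$ and continuous up to the imaginary axis, so it vanishes on that axis too. There it is the Fourier transform of the law of $\log h$ weighted by $\He_j(s)|u|^{2i}$. Consequently,
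\begin{equation}
\label{eq:radial}
\E\big[\He_j(s)\,|u|^{2i}\ \big|\ h\big]=0\qquad(j\ge1,\ j+2i<K).
\end{equation}

\emph{Step 3: many directions and all mixed moments.} Let $n\ge1$ be arbitrary. With a new angle $\tau$, define the unit vector
\begin{equation}
\label{eq:b}
b(\tau)=n^{-1/2}\big(\cos(2l-1)\tau,\ \sin(2l-1)\tau\big)_{l=1}^{n}\in\R^{2n}.
\end{equation}
Let $(\sigma,v)\in\R^{2n}\times\R^D$ be standard Gaussian, and let $O(\eta)$ come from Lemma~\ref{lem:design}. Substitute $s=b(\tau)^T\sigma$ and $u=O(\eta)^Tv$ in $h$. The triple $(s,u,\omega)$ has the same law as before and is independent of $(\tau,\eta)$. For $\deg Q<K$,
\[
\E\big[\He_\alpha(\sigma)Q(v)\,\big|\,s,u,\omega\big]
=\E[b(\tau)^\alpha]\;\He_{|\alpha|}(s)\;\E_\eta[Q(O(\eta)u)].
\]
The last factor is a polynomial in $|u|^2$ whose degree in $u$ is at most $\deg Q$. By~\eqref{eq:radial},
\begin{equation}
\label{eq:mixed}
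\E\big[\He_\alpha(\sigma)Q(v)\,\big|\,h\big]=0\qquad(\alpha\ne0,\ |\alpha|+\deg Q<K).
\end{equation}

\emph{Step 4: removing the angles.} For each angle in $(\omega,\eta,\tau)$, introduce a standard Gaussian $w_l\in\R^2=\mathbb C$, and realize the angle as $K\arg w_l$. Define
\[
F(\sigma,v,w)=R\,h,\qquad R=\prod_l|w_l|^N ,
\]
where $N$ is a large even integer. This is a polynomial, because $K$ is even and $|w_l|^Ne^{ijK\arg w_l}=w_l^{jK}|w_l|^{N-jK}$ for $0\le jK\le N$.

Given the angles and the radii $|w_l|$, the arguments $\arg w_l$ are independent, and each is uniform on $K$ equally spaced values. So the conditional mean of a polynomial in $w$ of degree less than $K$ depends only on the radii. The radii are independent of $\sigma$, $v$, and the angles. Conditioning on the radii and using~\eqref{eq:mixed} gives~\eqref{eq:invisible} with $x'=(v,w)$ and $y=F$. Thus every $\sigma$-direction is $k$-invisible for $F$. The number $r_0$ of coordinates in $(v,w)$ does not depend on $n$.

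\emph{Step 5: every invisible coordinate matters.} For a unit vector $e\in\R^{2n}$,
\[
\E[\He_K(e^T\sigma)F]=\E[R]\;\E\big[(e^Tb(\tau))^K\big]\;\E[\He_K(s)h]>0 .
\]
So no nonzero $\sigma$-direction is a null direction of $F$.

Let $T$ be the orthogonal map that sends $\sigma$ to $-\sigma$, rotates the $w$-plane belonging to $\tau$ by $\pi/K$, and fixes the other coordinates. Since $b(\tau+\pi)=-b(\tau)$, we have $F\circ T=F$. Hence $T$ preserves the space of null directions. The $\sigma$-space is the $(-1)$-eigenspace of $T$, so the projection onto it is a polynomial in $T$ and also preserves that space. It follows that every null direction has zero $\sigma$-component.

Discard the null directions. We obtain a polynomial $F(\sigma,x')$, with at most $r_0$ coordinates in $x'$, whose central subspace is the whole input space. The $\sigma$-directions remain $k$-invisible.

\emph{Step 6: the explained variance.} Let $\bar h=\E[h\,|\,u,\omega]$ and $\vartheta=\E[\bar h^2]/\E[h^2]$. By~\eqref{eq:pure}, $h$ depends on $s$, so $\vartheta<1$. Moreover, $\vartheta$ does not depend on $n$. Since $s$ is independent of $(v,w)$, we have $\E[F\,|\,x']=R\bar h$. Therefore
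\[
\frac{\Var\big[\E[F\,|\,x']\big]}{\Var[F]}
=\frac{\E[R^2]\,\E[\bar h^2]-\E[F]^2}{\E[R^2]\,\E[h^2]-\E[F]^2}\le\vartheta .
\]
Choose $J\geq1$ with $\vartheta^J\le\varepsilon$. Let $f=f_1\cdots f_J$, where the $f_l$ are copies of $F-\E[F]$ in disjoint sets of variables.

Conditional moments given $(f_1,\dots,f_J)$ factor over the copies. So the $\sigma$-directions of every copy are $k$-invisible for $f$. Hence $\sS_k(f)$ lies in the span of the $x'$-coordinates, whose dimension is at most $r=Jr_0$. By independence, these coordinates explain at most a fraction $\vartheta^J$ of $\Var[f]$, and a subspace of their span explains no more.

Finally, let $(e_1,\dots,e_J)$ be a null direction of $f$. Then $\sum_l(e_l^T\nabla f_l)/f_l=0$. The terms depend on disjoint variables, so each is constant. Comparing degrees shows that each is zero, and Step 5 gives $e_l=0$. Thus $\sS_f=\R^m$. Since $m\ge2nJ$ and $n$ is arbitrary, the proof is complete.
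\end{proof}

Two things go wrong at once in Theorem~\ref{thm:main}. First, the inverse moment matrices have at least $m-r$ eigenvalues exactly equal to zero, which is the usual evidence for ridge structure, although $f$ has none. Second, every approximation of the form $g(A^Tx)$ has mean-squared error at least $(1-\varepsilon)\Var[f]$, so it is barely better than a constant.

\section{Worked examples}
\label{sec:examples}

The polynomials of Theorem~\ref{thm:main} come from a compactness argument, and we have not bounded their size. For SAVE, the failure can be seen in small formulas. All values below are exact.

\subsection{A cubic in five variables}

Take $n=1$ in Theorem~\ref{thm:save}, so that $f=x_5(x_1^2+x_2^2+x_3^2-x_4^2)$. Then $\Var[f]=12$, and the matrix that defines active subspaces~\cite{Con15} is
\[
\E[\nabla f\,\nabla f^T]=\operatorname{diag}(4,4,4,4,12).
\]
Averaging out any one of $x_1,\dots,x_4$ loses one sixth of the variance. By both measures, $x_4$ is exactly as important as $x_1$, $x_2$, and $x_3$. Yet $\CAVE e_4=0$, and the same holds for the sliced matrix under every slicing. For general $n$, the SAVE subspace explains the fraction $(n+4)/(2n+4)$ of the variance, which tends to one half.

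The example also shows why conditioning on recovered directions helps. Once $x_1,x_2,x_3,x_5$ are known, the output determines $x_4^2=x_1^2+x_2^2+x_3^2-y/x_5$.

\subsection{Rank at most five in any dimension}

Let $u\in\R^3$, $w\in\R^2$, and $\sigma\in\R^{2n}$. With $b$ from~\eqref{eq:b}, define
\[
f=|w|^{16(2n-1)}\Big(|u|^2-\big(b(4\arg w)^T\sigma\big)^2\Big)^2 .
\]
By~\eqref{eq:mink} and symmetry, $h=(|u|^2-s^2)^2$ satisfies~\eqref{eq:pure} with $K=4$. It is already radial in $u$, so the rotation $O(\eta)$ is not needed. Steps 2--5 of the proof of Theorem~\ref{thm:main} show that $f$ is a polynomial whose central subspace contains all $2n$ of the $\sigma$-directions. They also show that $\sS_3(f)$ lies in the span of the five coordinates $(u,w)$. Thus $\CAVE$ has rank at most five for every $n$.

\section{Summary and conclusion}

For polynomials of standard Gaussian inputs, SAVE is exhaustive through degree two and can fail at degree three. Inverse moments of order $2d$ are exhaustive for degree $d$, but no single order works for all degrees. At any fixed order, the detected subspace can have bounded dimension and explain an arbitrarily small part of the variance, while the central subspace is arbitrarily large.

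Our examples are tuned to the input distribution, and we do not claim that they are typical. They show that a polynomial model does not, by itself, justify reading ridge structure from the rank of an inverse moment matrix. A guarantee for all polynomials must use more than a fixed number of moments conditioned on the output, for example the sequential conditioning of~\cite{CM20,DLB25}. The exact growth of the necessary order with the degree remains open.

\end{document}
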